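# First-Order Rewritable Weakly-Sticky and Guarded Datalog± Programs Are Projections of Sticky Ones

Claude

*Autonomous unpublished manuscript*

**Abstract.** A weakly-sticky (WS) Datalog± program can be turned into a sticky one, and then answered by query rewriting, at the price of grounding its rules with constants from the database. We determine when this price can be avoided. For constant-free rules, with databases and queries over the whole schema, we prove that a WS set is a projection of a sticky set, independent of both data and query, if and only if it is first-order rewritable. The same holds for weakly-frontier-guarded sets and for all single-head sets over binary schemas. The proof eliminates recursion: every first-order rewritable set in these classes is equivalent to a non-recursive logic program with function symbols, even when its chase is infinite. We also show that such programs define exactly the rule sets that are projections of sticky ones.

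## 1 Introduction

Ontology-based data access with the Datalog± languages rests on existential rules, also known as *tuple-generating dependencies* (TGDs). The *chase* applies these rules to a database and invents a labelled null for each object whose existence they assert. The certain answers to a conjunctive query (CQ) are its null-free answers on the result, which is often infinite.

Three kinds of restriction are commonly used to make query answering decidable: acyclicity [9], guardedness [2,7] and stickiness [8]. A *sticky* set may join on a value only if that value is kept in everything derived afterwards. A *weakly-sticky* (WS) set may also join on positions of finite rank, which hold only finitely many values.

Sticky sets are *first-order (FO) rewritable*: every CQ can be compiled into a union of CQs (UCQ) that is evaluated directly on the database. WS sets need not be, since they include Datalog. Milani, Calì and Bertossi [15] bridged this gap with a hybrid method (see also [4]). They give the predicates extra positions, and then replace the offending join variables by constants of the database. The outcome is sticky, but it depends on the database, and so does every rewriting obtained from it.

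When can the database be left out of such a translation? FO rewritability is necessary. There is little reason to expect it to suffice, because it provides an unrelated rewriting for each query, while a sticky set is a single finite object with very limited joins. Consider the rules

$$\sigma_1:\ \mathit{route}(X,Y)\to\exists T\ \mathit{at}(T,Y),$$
$$\sigma_2:\ \mathit{at}(T,X),\mathit{route}(X,Y)\to\exists U\ \mathit{at}(U,Y),\mathit{next}(T,U).$$

They say that some trip ends at each destination, and that a trip can be prolonged along any route. The set is WS. It is not sticky, since each recursive step joins on $X$ and then forgets it. It is FO rewritable, since a backward step with $\sigma_2$ is useful only if it consumes a *next*-atom of the query. Otherwise $\sigma_1$ yields a more general query.

Now copy the database and apply the following clauses to it *once*, letting $V$ range over all ground terms:

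$$\mathit{route}(X,Y)\Rightarrow \mathit{at}(f(V,Y),Y),$$
$$\mathit{at}(T,X),\mathit{route}(X,Y)\Rightarrow \mathit{next}(T,f(T,Y)),$$
$$\mathit{route}(W,X),\mathit{route}(X,Y)\Rightarrow \mathit{next}(f(V,X),f(f(V,X),Y)).$$

Many of the resulting terms describe impossible trips, because only their last steps are checked. No CQ notices this: an impossible trip falls apart into stretches, each of which can be moved onto a real trip. We call such a set of clauses a *flat program*.

We show that this phenomenon is general. Throughout, rules are constant-free, and databases and queries may use every predicate. Our contributions are the following.

1. We prove that for a WS set, all but a fixed number of outer levels of the Skolem terms in the chase can be replaced by variables without changing any answer (Theorem 1). The same holds for FO rewritable sets that are weakly-frontier-guarded, or whose existential rules have at most one frontier variable. The latter include all FO rewritable single-head sets over binary schemas.
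2. We give an algorithm, **Flatten**, that halts on a set from these three classes exactly when the set is FO rewritable, and then returns an equivalent flat program (Theorem 2).
3. We prove that a set of TGDs has an equivalent flat program if and only if it is a *projection* of a sticky set, meaning that its predicates arise from those of a sticky set by hiding positions. In the three classes, both conditions are therefore equivalent to FO rewritability (Theorem 3).

The last equivalence fails for arbitrary TGDs. It also fails for WS sets if databases and queries are restricted to parts of the schema (Section 5).

For Datalog, Ajtai and Gurevich [1] showed that FO definability allows recursion to be removed. The closest results for existential rules characterize bounded sets [5] and sets that can be compiled into one parallel chase step [6]. Both concern terminating chases. FO rewritability of individual queries under frontier-guarded rules is studied in [3]. Linear bounds on the disjuncts of rewritings are known for the *local* sets of [16], which include the FO rewritable binary single-head sets. These results do not yield a sticky or non-recursive equivalent of a set with an infinite chase. To our knowledge, the existence of flat equivalents is new even for linear rules.

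We use several existing ideas. Cutting terms at a fixed depth is due to Sato and Tamaki [18], for whom it is an over-approximation. Our point is that it becomes exact up to homomorphism. Describing infinite structures by non-ground atoms comes from automated model building [10]. The special treatment of values that are never lost follows [8,11], and reasoning from the atoms in which nulls are born follows [16].

## 2 Preliminaries

### 2.1 Basic definitions

A schema $\mathcal R$ is a finite set of predicates of positive arity. A database $D$ is a finite set of atoms over constants, and $\mathit{adom}(D)$ is its set of constants. A TGD has the form

$$\sigma:\ \mathit{body}(\bar X,\bar Y)\to\exists Z_1,\dots,Z_m\ \mathit{head}(\bar X,\bar Z),$$

where body and head are non-empty conjunctions of atoms. The variables $\bar X$ that they share form the *frontier*. The rule is *existential* if $m\ge1$. Sets of TGDs are finite. Rules and CQs contain no constants; a constant in a query can be traded for an answer variable.

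We write $\mathit{ans}(q,\Sigma,D)$ for the certain answers to $q$. A *UCQ rewriting* of $q$ is a UCQ $q^*$, possibly with repeated answer variables, such that $q^*(D)=\mathit{ans}(q,\Sigma,D)$ for every database $D$ over $\mathcal R$. The set $\Sigma$ is *FO rewritable* if every CQ over $\mathcal R$ has a UCQ rewriting. By Rossman's theorem [17], allowing arbitrary FO rewritings gives the same notion. There is a *rewriting procedure* that halts on $(\Sigma,q)$ exactly when a UCQ rewriting exists, and then returns one [13].

### 2.2 Chase and Skolem Terms

We use the Skolem chase [14], with nested names for the nulls of a rule: $Z_j$ stands for the term $f_{\sigma,j}(\bar X,Z_1,\dots,Z_{j-1})$. A term headed by a function symbol is *compound*. Constants have depth 0. The depth of a compound term is one more than the greatest depth of its arguments, or 1 if it has none.

An *application* $(\sigma,\mu)$ is a match $\mu$ of the body of $\sigma$, extended to $\bar Z$ by these terms. Let $\mathit{ch}_0(D)=D$, and let $\mathit{ch}_{i+1}(D)$ add the heads of all applications with body in $\mathit{ch}_i(D)$. The union $\mathit{ch}(D)$ is a universal model. Its compound terms are the *nulls*, and every subterm of a term of $\mathit{ch}(D)$ is again a term of $\mathit{ch}(D)$. A homomorphism between sets of ground atoms fixes constants and preserves atoms. It need not respect function symbols.

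An *event* is a pair $e=(\sigma,\bar t)$ such that $\sigma$ is existential and has an application in the chase with frontier values $\bar t$. Its *stage* is the least $i$ for which the body of such an application lies in $\mathit{ch}_i(D)$. Each null is created by exactly one event. If a null of $e$ is a frontier value of $e'$, then $e'$ has a greater stage than $e$.

We write $\Sigma^c$ for the set with $c$ duplicates of each existential rule, each duplicate having its own Skolem symbols. We call the index of a duplicate its *colour*. The set $\Sigma^c$ is logically equivalent to $\Sigma$, and its chase is denoted $\mathit{ch}^c(D)$.

### 2.3 Stickiness and Guardedness

**Sticky and WS sets.** We use the marking of [15]. A body variable of a rule is *marked* if it is missing from some head atom, or if it occurs in the head at a marked position. A position is *marked* if a marked variable occurs there in some body. We take the least such marking. A set is *sticky* if no marked variable is repeated in a body. Sticky sets are FO rewritable [8].

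The dependency graph [9] has an edge from each body position of a frontier variable to each of its head positions. It also has a *special* edge from that body position to each position of an existential variable of the rule. The *rank* of a position is the supremum of the number of special edges on paths ending there. A set is *WS* if every repeated marked variable occurs in its body at some position of finite rank. CQ answering under WS sets is in PTIME in data complexity [8].

**Guarded sets.** The *affected* positions [7] form the least set containing the positions of existential variables, and the head positions of every variable that occurs in its body only at affected positions. Nulls occur only at affected positions. A set is *weakly-frontier-guarded* [2] if each rule has a body atom containing all frontier variables that occur in the body only at affected positions. Linear, guarded and frontier-guarded sets are special cases.

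We need one consequence of guardedness. Call $\Sigma$ *chordal* if the following holds in every $\mathit{ch}^c(D)$: whenever two distinct nulls are arguments of the same null, one of them is an argument of the other.

**Lemma 1.**
*(a) If $\Sigma$ is WS, one can compute $d$ such that, in every application in every $\mathit{ch}^c(D)$, the repeated marked variables have values of depth at most $d$.*
*(b) $\Sigma$ is chordal if it is weakly-frontier-guarded, or if each of its existential rules has at most one frontier variable.*

The second condition in (b) places no restriction on the other rules. It holds whenever all heads are single atoms and all predicates have arity at most two. Full proofs that are not given in the text appear in the Appendix.

## 3 Truncating the Chase

The *distance* from a tuple $\bar t$ to a subterm $u$ is the least number of steps, each from a term to one of its arguments, that lead from a member of $\bar t$ to $u$. For an atom, we measure from its tuple of arguments.

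Fix a database $D$. A *source* for $D$ is a database $F$ with a map $h:\mathit{adom}(F)\to\mathit{adom}(D)$ such that $h(F)\subseteq D$. Let $h^*$ act on terms by applying $h$ to constants and erasing colours. It preserves depth and maps $\mathit{ch}^c(F)$ into $\mathit{ch}(D)$.

A *$k$-copy of $\bar t$ over $h$* is a map $\theta$ from the terms within distance $k$ of $\bar t$ to uncoloured ground terms over $\mathit{adom}(D)$, such that:

1. $\theta$ agrees with $h$ on constants;
2. $\theta(f(\bar s))=f(\theta(\bar s))$, with the colour of $f$ erased on the right, for each compound term $f(\bar s)$ at distance less than $k$.

Thus the nulls at distance exactly $k$ may be replaced by arbitrary terms. Let $A^c_k(D)$ consist of all atoms $\theta(\alpha)$, where $(F,h)$ is a source for $D$, $\alpha\in\mathit{ch}^c(F)$, and $\theta$ is a $k$-copy of $\alpha$ over $h$.

*Example 1.* Take $p(X,Y)\to\exists Z\,p(Y,Z)$ and $D=\{p(a,b)\}$. The 2-copies of $p(f^3(b),f^4(b))$ give all instances of $p(f^2(V),f^3(V))$. Among them is a new path starting at $f^2(a)$, which maps into the old path.

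Now add the fact $\mathit{even}(a)$ and the rules $\mathit{even}(X),p(X,Y)\to\mathit{odd}(Y)$ and $\mathit{odd}(X),p(X,Y)\to\mathit{even}(Y)$. For every $k$, the $k$-copies make some term both even and odd, so truncation is unsound. This larger set is guarded, but it is neither WS nor FO rewritable. ∎

The *basic queries* of $\Sigma$ are the atoms $p(\bar X)$ with all variables as answer variables, and the bodies of the existential rules with their frontiers as answer variables.

**Theorem 1.** *Let $\Sigma$ be WS, or let $\Sigma$ be chordal and its basic queries have UCQ rewritings. Then one can compute $k\ge1$ such that, for all $c$ and $D$, there is a homomorphism from $A^c_k(D)$ to $\mathit{ch}(D)$.*

*Proof (sketch):* We assign a real null to the relevant ground terms in order of depth. The outer levels of such a term look like those of a real null $y_0$. Some of its arguments already have images, and these must be respected. The remaining arguments may be replaced. We obtain the image by replaying the derivation of $y_0$ with the prescribed arguments.

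In the WS case, every join in that derivation is either on a term of depth at most $d$, or on an argument of $y_0$ that is never lost. We ensure that these arguments are among the prescribed ones, so all joins survive and $k=d+2$ suffices.

In the chordal case, the nulls inside $y_0$ form a chain. The rewritings show that each link depends only on a bounded number of outer levels. The chain can therefore be rebuilt from the last nearby subterm that already has an image. □

## 4 Eliminating Recursion

A *flat clause* has the form $B\Rightarrow p(t_1,\dots,t_n)$. Here $B$ is a non-empty conjunction of atoms over variables, and each $t_i$ is a variable of $B$ or a constant-free compound term. Variables that do not occur in $B$ are *free*. A *flat program* $\Phi$ is a finite set of flat clauses over a given finite set of function symbols.

The set $\Phi(D)$ contains the heads obtained by matching a body in $D$ and giving the free variables arbitrary ground terms over $\mathit{adom}(D)$ as values. Heads are never fed back into bodies. We say that $\Phi$ is *equivalent* to $\Sigma$ if, for all $D$ and all CQs $q$ over $\mathcal R$, the tuples of constants satisfying $q$ in $\Phi(D)$ are exactly $\mathit{ans}(q,\Sigma,D)$.

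**Proposition 1.** *Let $\Phi$ be equivalent to $\Sigma$, with $N$ clauses of at most $\ell$ body atoms each. Then every CQ with $n$ atoms has a UCQ rewriting with at most $N^n$ disjuncts of at most $\ell n$ atoms each.*

*Proof:* Choose a clause for each query atom, rename the chosen clauses apart, and compute a most general simultaneous unifier of the query atoms with the chosen heads. Discard the choice if there is no unifier, or if it binds an answer variable or a body variable to a compound term. Otherwise output the conjunction of the bodies under the unifier.

Every match in $\Phi(D)$ with constant answers factors through one of these unifiers. Conversely, a match of an output CQ in $D$ gives a match in $\Phi(D)$, by instantiating the remaining variables arbitrarily. □

Theorem 1 suggests using truncated chase atoms as clause heads. Two obstacles remain. First, the body must say that the head occurs in the chase, and the Skolem structure of a null is not visible to CQs over $\mathcal R$. Second, a CQ cannot require two nulls to be different, although identifying them may make an atom derivable.

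For the first obstacle, let $\mathit{ch}^+(D)$ extend the chase by an atom $\mathit{ev}_\sigma(\bar t,\bar z)$ for each event $(\sigma,\bar t)$ with nulls $\bar z$. An *event query* is a CQ over $\mathcal R$ and these new predicates.

**Lemma 2.** *For any set $\Sigma$ of TGDs, there is an algorithm that takes an event query $q$ and makes finitely many calls to the rewriting procedure on CQs over $\mathcal R$. If these calls halt, it returns a UCQ over $\mathcal R$ whose answers on each $D$ are the tuples of constants satisfying $q$ in $\mathit{ch}^+(D)$.*

Colours remove the second obstacle, since nulls with different symbols cannot coincide. Given $k$ and $c$, a *shape* is an atom $\pi$ built from the Skolem symbols of $\Sigma^c$, *data variables* and *open variables*, such that:

- its compound subterms lie within distance $k$ and have pairwise different symbols;
- its open variables lie at distance $k+1$.

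Up to renaming, there are finitely many shapes.

The event query $q_\pi$ has a variable $V_t$ for each subterm $t$ of $\pi=p(t_1,\dots,t_n)$, where $V_t=t$ if $t$ is a variable. It contains the atom $p(V_{t_1},\dots,V_{t_n})$. For each compound subterm $t=f_{\sigma,j}(s_1,\dots,s_a)$, it also contains $\mathit{ev}_\sigma(V_{s_1},\dots,V_{s_a},V_t,\bar W)$, with $\bar W$ fresh. Its answer variables are the data variables. A tuple $\bar a$ of constants satisfies $q_\pi$ exactly when $\mathit{ch}^c(D)$ contains an instance of $\pi$ with data values $\bar a$.

The algorithm **Flatten** proceeds as follows.

1. Compute $k$ as in Theorem 1. Compute a bound $c$ on the number of terms within distance $k$ of an atom.
2. For each shape $\pi$, rewrite $q_\pi$ by Lemma 2, applied to $\Sigma^c$.
3. Obtain $\pi'$ from $\pi$ by replacing each compound subterm at distance $k$, wherever it occurs, with its own free variable, and then erasing colours.
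4. For each disjunct of the rewriting of $q_\pi$, with body $B$, output $B\Rightarrow\pi'$ after substituting the answer tuple of the disjunct for the data variables.

**Theorem 2.** *Let $\Sigma$ be WS or chordal. Then **Flatten** halts if and only if $\Sigma$ is FO rewritable. Its output $\Phi$ satisfies $\mathit{ch}(D)\subseteq\Phi(D)$, and $\Phi(D)$ maps homomorphically to $\mathit{ch}(D)$, for every $D$. In particular, $\Phi$ is equivalent to $\Sigma$.*

*Proof (sketch):* Colouring the events near a chase atom with different colours turns that atom into an instance of a shape. This gives the inclusion. Conversely, the body of an output clause is a source whose coloured chase contains an instance of the shape. Hence $\Phi(D)\subseteq A^c_k(D)$, and Theorem 1 applies. □

For an arbitrary fixed WS set, the queries $q_\pi$ can be evaluated instead of rewritten. Adding the $\mathit{ev}$-atoms to the heads of $\Sigma^c$ changes neither the marking nor the ranks of the old positions, so this takes polynomial time. The same proof, with $D$ as its own source, then gives a finite set of non-ground atoms on which every CQ is answered by unification.

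## 5 A Data-Independent Translation into Sticky Rules

Let $\Sigma'$ be a set of TGDs whose schema contains $\mathcal R$ and, for each $p\in\mathcal R$, a new predicate $p'$ of at least the same arity. For a CQ $q$ over $\mathcal R$, obtain $q'$ by replacing each atom $p(\bar X)$ with $p'(\bar X,\bar W)$, where $\bar W$ consists of fresh distinct variables. We call $\Sigma$ a *projection* of $\Sigma'$ if

$$\mathit{ans}(q,\Sigma,D)=\mathit{ans}(q',\Sigma',D)$$

for all CQs $q$ and databases $D$ over $\mathcal R$.

Hidden positions are needed even for $r(X,Y),r(Y,Z)\to s(X,Z)$, because a sticky rewriting of $s(X,Z)$ never repeats a new variable [12].

A flat program $\Phi$ is converted into a set $\Sigma_\Phi$ in three steps.

1. For each position of each $p\in\mathcal R$, add $p(X_1,\dots,X_n)\to\mathit{term}(X_i)$.
2. For each function symbol $f$ of arity $a$, add
$$\mathit{term}(X_1),\dots,\mathit{term}(X_a)\to\exists Z\,\mathit{fun}_f(X_1,\dots,X_a,Z),\qquad \mathit{fun}_f(\bar X,Z)\to\mathit{term}(Z).$$
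If $a=0$, the first rule has the body $\mathit{term}(X)$.
3. For each clause $B\Rightarrow p(t_1,\dots,t_n)$, add a rule with head $p'(V_{t_1},\dots,V_{t_n},\bar W)$, using variables $V_t$ as in Section 4. Its body consists of $B$, an atom $\mathit{term}(V)$ for each free variable $V$, and an atom $\mathit{fun}_f(V_{s_1},\dots,V_{s_a},V_t)$ for each subterm $t=f(s_1,\dots,s_a)$ of the clause head. The tuple $\bar W$ lists all body variables, with repetitions to reach a common length.

*Example 2.* The first clause of the introduction becomes, up to padding,

$$\mathit{route}(X,Y),\mathit{term}(V),\mathit{fun}_f(V,Y,T)\to\mathit{at}'(T,Y,X,Y,V,T).$$

Every joined value is kept, and $\mathit{at}'$ occurs in no body. ∎

**Theorem 3.** *For a constant-free set $\Sigma$ of TGDs, with databases and queries over its whole schema, consider the following statements.*

*(a) $\Sigma$ is FO rewritable.*
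*(b) $\Sigma$ is equivalent to a flat program.*
*(c) $\Sigma$ is a projection of a sticky set.*

*Statements (b) and (c) are always equivalent, and they imply (a). All three are equivalent if $\Sigma$ is WS, if it is weakly-frontier-guarded, or if each of its existential rules has at most one frontier variable. In these classes, the flat program and the sticky set can be computed whenever they exist.*

*Proof:* Assume (b), with flat program $\Phi$. The rules of Steps 1 and 2 repeat no body variable. The rules of Step 3 have no marked variable, since they keep all their variables and their head predicates occur in no body. So $\Sigma_\Phi$ is sticky.

On a non-empty database, Steps 1 and 2 create exactly one null for each compound ground term over $\mathit{adom}(D)$. No atom over $\mathcal R$ is ever derived. Hence hiding the extra positions of the $p'$-atoms of the chase gives an isomorphic copy of $\Phi(D)$. On the empty database both sets are empty. This proves (c).

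Assume (c), with sticky set $\Sigma'$. This set is WS and FO rewritable, so it has an equivalent flat program by Theorem 2. Keep the clauses whose body is over $\mathcal R$ and whose head predicate is some $p'$. Delete the extra positions and rename $p'$ to $p$. The result is equivalent to $\Sigma$, which proves (b).

Finally, (b) implies (a) by Proposition 1. In the three classes, (a) implies (b) by Lemma 1 and Theorem 2. □

**Corollary 1.** *In each of these three classes, FO rewritability is semi-decidable. If a fixed set in one of them is FO rewritable, then every CQ with $n$ atoms has a UCQ rewriting with $2^{O(n)}$ disjuncts of $O(n)$ atoms each.*

Some restriction on $\Sigma$ is necessary. Ostropolski-Nalewaja, Marcinkowski, Carral and Rudolph [16] give an FO rewritable set, with binary predicates and multi-atom heads, under which certain CQs need disjuncts of exponential size. By Proposition 1, it has no equivalent flat program.

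The assumption on the schema is necessary as well. Let $\Sigma_0$ consist of the rule $\sigma_2$ of the introduction and the rule $\mathit{start}(X)\to\exists T\,\mathit{at}(T,X)$. This set is WS.

**Proposition 2.** *Restrict databases to the predicates start and route, and queries to the predicate next. Then every CQ has a UCQ rewriting under $\Sigma_0$. However, no flat program and no projection of a sticky set gives the same answers as $\Sigma_0$.*

## 6 Conclusions

For constant-free WS sets over their whole schema, the translation into sticky rules with hidden positions can be made independent of the data exactly when the set is FO rewritable. The same is true of weakly-frontier-guarded sets and of binary single-head sets. In the resulting sticky set, recursion serves only to generate terms and involves no joins.

**Efficiency.** Once a flat program is known, rewriting a query needs only a choice of clauses and unification. The translation itself is not optimized, and we give no bound on its size in terms of $\Sigma$. The example in the introduction shows that much smaller programs than those produced by **Flatten** can exist. We leave open how to find them, and whether Theorem 3 extends to all the local sets of [16].

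## A Appendix

**Proof of Lemma 1:** (a) Let $m$ bound the number of existential variables in a rule. We show by induction on the chase that a term at a position of finite rank $j$ has depth at most $m(j+1)$. A copied value comes from a position of rank at most $j$. For a newly created null, all frontier values come from positions of rank at most $j-1$, and the null adds at most $m$ levels. Take $d=m(j+1)$ for the largest finite rank $j$, or $d=0$ if there is none. Colours affect neither ranks nor marks.

(b) Call a set of nulls a *clique* if, of any two distinct members, one is an argument of the other. Suppose the nulls among the frontier values of an application form a clique. Then they still form one together with the nulls it creates, because our Skolem terms are nested. This settles the case of one frontier variable. In a weakly-frontier-guarded set, the frontier nulls all lie in one body atom. By induction, the nulls of every chase atom, and of every frontier, form a clique. ∎

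### A.1 Truncation for WS Sets

Take $d$ from Lemma 1 and put $k=d+2$. A ground term is *shallow* if its depth is at most $d$, and *deep* otherwise. The definition of the marking gives:

**(M)** An unmarked variable occurs in every head atom of its rule, and only at unmarked positions there. A body variable at an unmarked position is unmarked.

In particular, unmarked variables belong to the frontier. The *anchors* of a term $f_{\sigma,j}(\bar s)$ are its arguments in the places of the unmarked variables of $\sigma$. By (M) and induction on the chase:

**(A)** If a null is an argument of a chase atom, then its anchors occur in that atom at unmarked positions.

Fix a source $(F,h)$ for $D$. Let $P$ be a set of deep terms over $\mathit{adom}(F)$, and let $g$ map $P$ to nulls of $\mathit{ch}(D)$. We always extend $g$ to shallow terms by $h^*$. Call $g$ *faithful* if, for each $t=f(s_1,\dots,s_a)\in P$, the null $g(t)$ has the symbol $f$ without its colour, and its $i$-th argument is $g(s_i)$ whenever $s_i$ is shallow or in $P$.

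**Lemma A.1.** *Let $g$ be faithful on a set $P$ of deep nulls of $\mathit{ch}^c(F)$.*
*(a) If $\alpha\in\mathit{ch}^c(F)$ and $P$ contains the deep arguments of $\alpha$, then $g(\alpha)\in\mathit{ch}(D)$.*
*(b) Let $y$ be a deep null of $\mathit{ch}^c(F)$. If $P$ consists of arguments of $y$ and contains its deep anchors, then $g$ has a faithful extension to $P\cup\{y\}$.*

*Proof:* Call a term *fixed* if it is shallow or in $P$. Call an application *covered* if all its unmarked variables have fixed values. We claim that for every covered application $(\sigma,\mu)$ in $\mathit{ch}^c(F)$, there is an application $(\sigma,\mu')$ in $\mathit{ch}(D)$ with $\mu'(V)=g(\mu(V))$ for each head variable $V$ whose value is fixed. We use induction on the round in which the body first becomes available.

Suppose first that the application creates a null in $P$, and let $z_j$ be the last such null. Choose an application in $\mathit{ch}(D)$ that creates $g(z_j)$. The frontier values and $z_1,\dots,z_{j-1}$ are arguments of $z_j$, so faithfulness gives the claim for them. The later nulls are deep and outside $P$, so they impose no condition.

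Suppose now that no created null is in $P$. Each body atom is a fact of $F$ or a head atom of an earlier application. By (M), that earlier application is covered. So each body atom has a counterpart in $\mathit{ch}(D)$ that carries $g(t)$ wherever the original carries a fixed term $t$.

A repeated body variable has a fixed value: by coverage if it is unmarked, and by Lemma 1 if it is marked. The counterparts therefore define a match $\mu'$, which has the required frontier values. If a created null is shallow, then all frontier values are shallow, and $\mu'$ creates its $h^*$-image. This proves the claim.

For (a), facts of $F$ are mapped into $D$. Any other $\alpha$ is produced by an application, which is covered by (M). For (b), an application that creates $y$ as the value of $Z_j$ is covered by assumption, and we put $g(y)=\mu'(Z_j)$. ∎

**Proof of Theorem 1, WS case:** Since $k=d+2$, every $k$-copy $\theta$ has the following property.

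**(K)** A shallow term within distance 2 is sent to its $h^*$-image. A deep term within distance 1 is sent to a deep term.

Indeed, in the first case all compound subterms lie within distance $d+1$. In the second case, a descending chain of $d+1$ compound terms does.

Call a ground term $y$ over $\mathit{adom}(D)$ *plausible* if $y=\theta(y_0)$ for some source $(F,h)$, some deep null $y_0$ of $\mathit{ch}^c(F)$, and some $k$-copy $\theta$ of $y_0$. Plausible terms are deep. By induction on depth, call $y$ *visible* if it is plausible and all its deep anchors are visible.

We construct a map $\rho$ on the visible terms that is faithful for the source $(D,\mathrm{id})$. By (K), such a map has the following property. If $P$ is a set of deep terms within distance 1 of the tuple copied by $\theta$, and $\rho$ is defined on $\theta(P)$, then $\rho\theta$ is faithful on $P$.

We proceed by induction on depth. Let $y=\theta(y_0)$ be visible, and let $P$ consist of the deep arguments $s$ of $y_0$ for which $\theta(s)$ is visible. By (K), $P$ contains all deep anchors of $y_0$. Lemma A.1(b) extends $\rho\theta$ from $P$ to $y_0$, and we let $\rho(y)$ be the new value. Again by (K), the visible arguments of $y$ come from $P$, and its shallow arguments are the $h^*$-images of the shallow arguments of $y_0$. So $\rho$ is faithful at $y$.

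Now let $\theta(\alpha)\in A^c_k(D)$. For each deep argument $t$ of $\alpha$, the map $\theta$ restricts to a $k$-copy of $t$, so $\theta(t)$ is plausible. By (A) and (K), the deep anchors of $\theta(t)$ are images of deep arguments of $\alpha$. By induction on depth, all these images are visible. Hence $\rho\theta$ is faithful on the deep arguments of $\alpha$, and Lemma A.1(a) gives $\rho(\theta(\alpha))\in\mathit{ch}(D)$. Thus $\rho$, extended by the identity on shallow terms, is the required homomorphism. ∎

### A.2 Consequences of Rewritability

In this subsection $\Sigma$ is an arbitrary set of TGDs. For a finite set $J$ of ground atoms, $J\models_\Sigma q(\bar t)$ means that $\bar t$ is a certain answer when the terms of $J$ are read as constants. In that case, any map $g$ that sends $J$ into a model of $\Sigma$ makes $q(g(\bar t))$ true there. For a set $E$ of events, $H(E)$ denotes the set of their head atoms.

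**Lemma A.2.** *Let $q$ have a UCQ rewriting with at most $s$ atoms per disjunct, and let $\mathit{ch}(D)\models q(\bar t)$, where $\bar t$ may contain nulls. Then there is a set $E$ of at most $s$ events such that:*

*(i) $D\cup H(E)\models_\Sigma q(\bar t)$;*
*(ii) each event of $E$ creates a null that is a member of $\bar t$ or a frontier value of another event of $E$.*

*Proof:* Let $E_i$ be the finite set of events of stage less than $i$. Every model of $\Sigma$ that contains $D\cup H(E_i)$ contains $\mathit{ch}_i(D)$. So some finite set satisfies (i). Choose such a set $E$ whose multiset of stages is minimal in the multiset ordering, which is well-founded. A match of the rewriting uses at most $s$ atoms, so minimality gives $|E|\le s$.

Suppose that $e\in E$, of stage $i$, violates (ii). Put $E'=(E\setminus\{e\})\cup E_i$. Every model containing $D\cup H(E')$ satisfies the body of $e$, and hence its head for some witnesses. The nulls of $e$ are neither members of $\bar t$ nor arguments of atoms in $D\cup H(E\setminus\{e\})$. Sending them to those witnesses therefore maps $D\cup H(E)$ into the model and fixes $\bar t$. So $E'$ satisfies (i), contrary to minimality. ∎

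**Lemma A.3.** *Let $q$ and $s$ be as above, let $(F,h)$ be a source for $D$, and let $\mathit{ch}^c(F)\models q(\bar t)$. If $\theta$ is an $(s+1)$-copy of $\bar t$ over $h$ and $\theta(\bar t)$ consists of terms of $\mathit{ch}(D)$, then $\mathit{ch}(D)\models q(\theta(\bar t))$.*

*Proof:* Apply Lemma A.2 to $\Sigma^c$ and $F$. Following (ii) from any event increases the stage, and so reaches $\bar t$ after at most $s$ events. The frontier values of an event are arguments of all its nulls. Hence each $e=(\sigma,\bar u)\in E$ has a null within distance $s-1$ of $\bar t$, and $\bar u$ lies within distance $s$.

All values of $\theta$ are subterms of $\theta(\bar t)$, and thus terms of $\mathit{ch}(D)$. So $(\sigma,\theta(\bar u))$, with its colour erased, is an event of $\mathit{ch}(D)$. Moreover, $\theta$ sends each null of $e$ within distance $s$ to the corresponding null of this event.

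We can therefore define a map $g$ consistently by three requirements: it is $h$ on constants, it is $\theta$ within distance $s$, and it sends the nulls of each $e\in E$ to the corresponding nulls of $(\sigma,\theta(\bar u))$. This map sends $F\cup H(E)$ into $\mathit{ch}(D)$, and (i) gives the conclusion. ∎

**Proof of Lemma 2:** We use induction on the number $n$ of $\mathit{ev}$-atoms in $q$. For $n=0$, call the rewriting procedure.

For $n>0$, first add to $q$ the rule head corresponding to each of its $\mathit{ev}$-atoms. This does not change the answers. Let $\chi$ consist of the $\mathcal R$-atoms of $q$. Its answer variables are those of $q$ together with all variables of the $\mathit{ev}$-atoms. Compute a rewriting $\chi^*$, with at most $s$ atoms per disjunct, and obtain $q^\#$ from $q$ by replacing $\chi$ with $\chi^*$. Since the chase is a model, $q^\#$ implies $q$ in $\mathit{ch}^+(D)$.

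Let $b$ bound the number of atoms in a rule body. A *reduct* of $q$ is an event query $K$, with fewer than $n$ $\mathit{ev}$-atoms and at most $n+s+b$ atoms, that has the following property. The body of some existential rule $\sigma$ matches in $K$, with frontier values $\bar X$, and adding $\mathit{head}(\bar X,\bar Z)$ and $\mathit{ev}_\sigma(\bar X,\bar Z)$ for fresh $\bar Z$ makes the answer tuple of $K$ satisfy $q^\#$.

There are finitely many reducts up to renaming, and they can be listed. It suffices to show that $q$ and the union of its reducts have the same constant answers in $\mathit{ch}^+(D)$.

A match of a reduct extends to the added atoms, by sending $\bar Z$ to the Skolem nulls. So it gives an answer to $q^\#$, and hence to $q$.

Conversely, take a match of $q$ with a constant answer $\bar a$. Let $e$ have the greatest stage among the events matched by $\mathit{ev}$-atoms. Apply Lemma A.2 to $\chi$ and the values $\bar t$ of its answer variables. Every null in $\bar t$ is created by an event of stage at most that of $e$. By (ii), every event of the resulting set $E$ also has stage at most that of $e$. Let $K$ consist of:

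- the matched $\mathit{ev}$-atoms of events other than $e$;
- an earliest body match of $e$;
- the atoms outside $H(\{e\})$ used by a match of $\chi^*(\bar t)$ in $D\cup H(E)$.

By the bounds on stages, no null of $e$ occurs in $K$. The constants $\bar a$ do occur in $K$, because any constant in the head of $e$ also occurs in its body match. Adding the head and the $\mathit{ev}$-atom of $e$ to $K$ makes $q^\#(\bar a)$ true. Reading the terms of $K$ as variables thus gives a reduct with answer $\bar a$. ∎

### A.3 Truncation for Chordal Sets

**Proof of Theorem 1, chordal case:** Let $s$ bound the number of atoms per disjunct in the rewritings of the basic queries. Put $r=s+2$ and $k=3r+1$. Call a copy of a single term *real* if it sends that term to a term of $\mathit{ch}(D)$.

Fix a source $(F,h)$. If a null $w$ of $\mathit{ch}^c(F)$ has nulls among its arguments, call the deepest one its *parent*. By chordality, the other null arguments are arguments of the parent. So every null properly inside $w$ is a subterm of the parent, and is no farther from the parent than from $w$. Iterating gives:

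**(C)** The nulls inside $w$ form a chain under the parent relation. If $v$ is one of them and $u$ is a null inside $v$, then $\mathrm{dist}(v,u)\le\mathrm{dist}(w,u)$.

We next establish an extension property.

**(E)** If $\kappa$ is a real $r$-copy of the parent of $w$, then $w$ has a real $r$-copy $\kappa'$ that agrees with $\kappa$ on all other nulls within distance $r$ of $w$.

By (C), $\kappa$ is defined on these nulls. Define $\kappa'$ on them by $\kappa$, on constants by $h$, and put $\kappa'(f(\bar u))=f(\kappa'(\bar u))$ for $w=f(\bar u)$. By (C) again, this is an $r$-copy. It remains to show that it is real.

If $w$ is not the first null of its event, its parent is the preceding null. Then $\kappa'(w)$ is the next null of the event that creates the image of the parent.

If $w$ is the first null, then $\bar u$ is the frontier tuple. The map $\kappa'$ restricts to an $(s+1)$-copy of $\bar u$ with values in $\mathit{ch}(D)$. Lemma A.3, applied to the rule body, shows that $\kappa'(w)$ is a null of $\mathit{ch}(D)$. This proves (E).

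In this subsection, call $y$ *plausible* if $y=\theta(y_0)$ for some source, some null $y_0$ of its coloured chase, and some $(2r+1)$-copy $\theta$ of $y_0$.

Such a $\theta$ is injective on the nulls within distance $r$ of $y_0$. Indeed, by (C), of two distinct such nulls one lies inside the other, at distance at most $r$. The connecting path stays within distance $2r$ of $y_0$, so one image is a proper subterm of the other. Hence $\theta$ is a distance-preserving bijection from these nulls to the compound terms within distance $r$ of $y$. Consequently, every $r$-copy $\kappa$ of $y_0$ over $h$ induces an $r$-copy $\kappa_y$ of $y$ over the identity, with $\kappa_y\theta=\kappa$.

By induction on depth, we choose a real $r$-copy $\kappa_y$ for every plausible $y$ and put $\rho(y)=\kappa_y(y)$. We maintain the following invariant:

**(I)** $\kappa_y(u)=\rho(u)$ for every plausible $u$ within distance $r$ of $y$.

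Let $y=\theta(y_0)$. Consider the nulls other than $y_0$, within distance $r$ of $y_0$, whose $\theta$-images are plausible. If there are none, let $\kappa_y$ be induced by $h^*$.

Otherwise let $v_0$ be the deepest of them, and put $v=\theta(v_0)$. Then $\kappa_v\theta$ is a real $r$-copy of $v_0$. Apply (E) along the chain from $v_0$ up to $y_0$, and let the result induce $\kappa_y$. Each of the nulls $u_0$ under consideration is a subterm of $v_0$. By (C), it lies within distance $r$ of every member of that chain. So it keeps its value $\kappa_v(\theta(u_0))$, which equals $\rho(\theta(u_0))$ by (I) for $v$. This proves (I) for $y$.

Extend $\rho$ by the identity on constants. By (I), $\rho(f(\bar u))=f(\rho(\bar u))$ whenever $f(\bar u)$ and all its compound arguments are plausible.

Finally, let $\theta(\alpha)\in A^c_k(D)$. Since $k=3r+1$, every null within distance $r$ of $\alpha$ has a plausible image. So $\rho\theta$ is an $r$-copy of $\alpha$ with values in $\mathit{ch}(D)$. Lemma A.3, applied to the atomic query of the predicate of $\alpha$, gives $\rho(\theta(\alpha))\in\mathit{ch}(D)$. ∎

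### A.4 Remaining Proofs

**Proof of Theorem 2:** If $\Sigma$ is FO rewritable, so is $\Sigma^c$, and all calls to the rewriting procedure halt. Suppose now that **Flatten** halts with output $\Phi$.

Let $\alpha\in\mathit{ch}(D)$. Assign colours to the events of $\mathit{ch}(D)$ so that those creating a null within distance $k$ of $\alpha$ receive different colours. The choice of $c$ permits this. Colouring every symbol according to its event embeds $\mathit{ch}(D)$ into $\mathit{ch}^c(D)$.

In the image of $\alpha$, replace the nulls at distance $k+1$ by open variables and the remaining constants by data variables. This gives a shape $\pi$, and the replaced constants satisfy $q_\pi$. Some disjunct of the rewriting therefore matches in $D$ with this answer, and $\alpha$ is an instance of the head of the corresponding clause. Hence $\mathit{ch}(D)\subseteq\Phi(D)$.

Next, consider an output clause arising from a shape $\pi$, and freeze its body into a database $F$. By Lemma 2, $\mathit{ch}^c(F)$ contains an instance $\beta$ of $\pi$ whose data values are the frozen answer tuple. The compound subterms of $\pi$ have different symbols, and its open variables lie at distance $k+1$. So these subterms correspond bijectively, and with the same distances, to the nulls within distance $k$ of $\beta$.

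A match of the clause body in $D$ makes $F$ a source. Together with values for the free variables, it determines a $k$-copy $\theta$ of $\beta$, and the atom produced is $\theta(\beta)$. Thus $\Phi(D)\subseteq A^c_k(D)$.

The hypotheses of Theorem 1 hold, because Step 1 halted. So $\Phi(D)$ maps homomorphically to $\mathit{ch}(D)$, and $\Phi$ is equivalent to $\Sigma$. By Proposition 1, $\Sigma$ is FO rewritable. ∎

**Proof of Proposition 2:** The *next*-atoms of the chase form a directed forest on nulls. Its height is the supremum of the lengths of *route*-walks beginning at a *start*-element. So a non-Boolean CQ has no answers. A Boolean CQ either never holds, or holds exactly when there is such a walk of some fixed length. All these queries have UCQ rewritings.

Suppose a flat program $\Phi$, with at most $\ell$ atoms per body, gives the same answers. Let $D_n$ contain $\mathit{start}(a_0)$ and $\mathit{route}(a_{j-1},a_j)$ for $1\le j\le n$. Then $\Phi(D_n)$ contains a *next*-walk with $n$ steps. For each step, fix a clause instance that produces it. This instance uses at most $\ell$ facts.

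For $j<n$, deleting $\mathit{route}(a_{j-1},a_j)$ leaves the active domain unchanged and makes the query for a walk of length $j$ false. So among any $j$ consecutive steps, at least one uses this fact. Counting uses gives

$$\sum_{j=1}^{n-1}\lfloor n/j\rfloor\le\ell n,$$

which fails for large $n$ because the harmonic series diverges. A projection of a sticky set would yield such a flat program, by the argument for (c)⇒(b) in Theorem 3. ∎

## References

1. Ajtai, M. and Gurevich, Y. Datalog vs First-Order Logic. *JCSS*, 1994, 49(3):562–588.
2. Baget, J.-F., Leclère, M., Mugnier, M.-L. and Salvat, E. On Rules with Existential Variables: Walking the Decidability Line. *Artificial Intelligence*, 2011, 175:1620–1654.
3. Barceló, P., Berger, G., Lutz, C. and Pieris, A. First-Order Rewritability of Frontier-Guarded Ontology-Mediated Queries. *Proc. IJCAI*, 2018.
4. Bertossi, L. and Milani, M. Extending Sticky-Datalog± via Finite-Position Selection Functions: Tractability, Algorithms, and Optimization. arXiv:2108.00903, 2021.
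5. Bourhis, P., Leclère, M., Mugnier, M.-L., Tison, S., Ulliana, F. and Gallois, L. Oblivious and Semi-Oblivious Boundedness for Existential Rules. *Proc. IJCAI*, 2019.
6. Buron, M., Mugnier, M.-L. and Thomazo, M. Parallelisable Existential Rules: a Story of Pieces. *Proc. KR*, 2021.
7. Calì, A., Gottlob, G. and Kifer, M. Taming the Infinite Chase: Query Answering under Expressive Relational Constraints. *JAIR*, 2013, 48:115–174.
8. Calì, A., Gottlob, G. and Pieris, A. Towards More Expressive Ontology Languages: The Query Answering Problem. *Artificial Intelligence*, 2012, 193:87–128.
9. Fagin, R., Kolaitis, P. G., Miller, R. J. and Popa, L. Data Exchange: Semantics and Query Answering. *TCS*, 2005, 336:89–124.
10. Fermüller, C. and Leitsch, A. Hyperresolution and Automated Model Building. *Journal of Logic and Computation*, 1996, 6(2):173–203.
11. Gogacz, T. and Marcinkowski, J. Converging to the Chase – A Tool for Finite Controllability. *JCSS*, 2017, 83(1):180–206.
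12. Gottlob, G., Orsi, G. and Pieris, A. Query Rewriting and Optimization for Ontological Databases. *ACM TODS*, 2014, 39(3):25.
13. König, M., Leclère, M., Mugnier, M.-L. and Thomazo, M. Sound, Complete and Minimal UCQ-Rewriting for Existential Rules. *Semantic Web*, 2015, 6(5):451–475.
14. Marnette, B. Generalized Schema-Mappings: From Termination to Tractability. *Proc. PODS*, 2009.
15. Milani, M., Calì, A. and Bertossi, L. A Hybrid Approach to Query Answering under Expressive Datalog±. arXiv:1604.06770, 2016.
16. Ostropolski-Nalewaja, P., Marcinkowski, J., Carral, D. and Rudolph, S. A Journey to the Frontiers of Query Rewritability. *Proc. PODS*, 2022.
17. Rossman, B. Homomorphism Preservation Theorems. *Journal of the ACM*, 2008, 55(3):15.
18. Sato, T. and Tamaki, H. Enumeration of Success Patterns in Logic Programs. *TCS*, 1984, 34:227–240.
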